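# A Short Proof of Support Recovery via Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

How many iterations does hard thresholding pursuit (HTP) need to find the support of an arbitrary $s$-sparse signal? Shen and Li (2017a) studied this question for restricted strongly convex and smooth objectives with condition number $\kappa$. We give a one-page proof of their main theorem, in a stronger form. Suppose that the subproblems are solved exactly and that the step size is at most half the reciprocal of the smoothness constant. If the smallest nonzero entry of the signal exceeds an explicit noise level, then within $2+16\kappa s/3$ iterations HTP either terminates or selects the whole support. The proof consists of two one-step estimates and one integration.

We also give a short proof of their general theorem, which converts linear convergence into support recovery. Its printed signal threshold is incorrect, and we replace it with the sharp one. Finally, we extend the analysis to inexact subproblems when the sparsity is relaxed or the condition number is small.

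## 1. Introduction

Locating the nonzero entries of a signal is a basic task in compressed sensing and high-dimensional statistics. Let $\bar x\in\mathbb R^d$ have support $S$ of size $s\ge1$, and let $F$ be a differentiable objective function. We do not require $\bar x$ to minimize $F$. Given a sparsity level $k\ge s$, a step size $\eta>0$ and an initial point $x^0$, the HTP algorithm (Foucart, 2011) repeats three steps:

- **(HTP1)** $b^{t+1}=x^t-\eta\nabla F(x^t)$.
- **(HTP2)** $S^{t+1}$ indexes $k$ entries of $b^{t+1}$ of largest magnitude, with ties broken arbitrarily.
- **(HTP3)** $x^{t+1}=\arg\min\{F(x):\operatorname{supp}(x)\subseteq S^{t+1}\}$.

The algorithm *terminates* at iteration $t\ge2$ if $S^t=S^{t-1}$. It *recovers the support* at iteration $t$ if $S\subseteq S^t$, which means $S^t=S$ when $k=s$.

We assume restricted strong convexity (RSC) and restricted smoothness (RSS), with $0<m\le M$ and $\kappa=M/m$:

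- **(A1)** $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac m2\|y-x\|^2$ whenever $\|y-x\|_0\le k+s$.
- **(A2)** $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac M2\|y-x\|^2$ whenever $\|y-x\|_0\le 2k$.

The signal strength and the noise level are
$$\bar x_{\min}=\min_{i\in S}|\bar x_i|,\qquad g=\max_{|\Omega|\le k+s}\|\nabla_\Omega F(\bar x)\|.$$

### 1.1. Related Work

For least squares under a restricted isometry condition, Bouchot et al. (2016) proved that HTP needs $O(s)$ iterations. They sort the signal into blocks of comparable magnitude and show that the blocks are captured one after another. Satpathi and Chakraborty (2014) applied this scheme to CoSaMP and subspace pursuit. Yuan et al. (2016) studied support recovery by HTP for general objectives.

Shen and Li (2017a) treated arbitrary signals and arbitrary condition numbers, and later considered partial hard thresholding (Shen and Li, 2017b). Their main theorem on HTP combines their Theorem 20 with their Proposition 2. It assumes $\eta<1/M$ and
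$$\bar x_{\min}\ge\frac{(\sqrt\kappa+2\sqrt2)\,g}{\lambda m}\quad\text{for some }\lambda\in(0,1).\tag{1}$$
It asserts that HTP either terminates early or recovers the support within
$$t_{\max}=\left(\frac{\log\big(4\kappa^3/(1-\lambda)^2\big)}{\log(1/\mu)}+2\right)s\tag{2}$$
iterations, where $\mu=1-2m\eta(1-\eta M)/(1+s)$. They summarize the complexity as $O(s\kappa\log\kappa)$, although the factor $1+s$ makes (2) quadratic in $s$. Their proof passes through linear convergence of the objective, linear convergence of the iterates, Hessian estimates, a lemma on capturing the next block, and a summation over blocks.

### 1.2. Contributions

Our proof needs none of these five steps. The largest entry of the gradient controls both the objective gap and the progress of the next iteration. Integrating over the possible sizes of this entry counts the iterations, and every nonzero entry of $\bar x$ contributes the same amount, whatever its magnitude. The result is Theorem 3, which implies the theorem above with its exact constants (Corollary 4).

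**The complete proof of Theorem 3 consists of Lemma 8 and Sections B.1, B.2 and C.1.** The remaining proofs compare constants and treat the general and inexact versions.

Several ingredients have earlier sources. Proposition 1 merges the $\ell_1$ and strong convexity estimates used for greedy selection by Shalev-Shwartz et al. (2010). Proposition 2 slightly sharpens a standard descent estimate (Jain et al., 2011; Shen and Li, 2017a). Lemma 9 is a known fact about subset sums (see Goemans et al., 2017; Hadzhi-Manich, 2023). We have not seen the counting argument of Lemma 8, or this use of Lemma 9, elsewhere. All of these statements are proved below.

### 1.3. Notation

The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $z_+=\max\{z,0\}$. The vector $x_\Omega$ agrees with $x$ on $\Omega$ and vanishes elsewhere. We write
$$\Delta_t=F(x^t)-F(\bar x),\quad e_t=\|x^t-\bar x\|,\quad u_t=\|\bar x_{S\setminus S^t}\|,\quad h_t=\max_{i\notin S^t}|\nabla_iF(x^t)|,$$
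where an empty maximum is zero. If $S\not\subseteq S^t$, then $e_t\ge u_t\ge\bar x_{\min}$.

## 2. Analysis of One Iteration

Our analysis uses the nondecreasing function
$$G(\tau)=\sum_{i\in S}|\bar x_i|\Big(\tau-\frac m2|\bar x_i|\Big)_+,\qquad\tau\ge0.$$
The first proposition bounds the objective gap from both sides.

**Proposition 1.** *Consider HTP and assume (A1). For all $t\ge1$,*
$$\frac m2e_t^2-g\,e_t\le\Delta_t\le G(h_t).$$

The usual next step is the estimate $G(h)\le sh^2/(2m)$, which leads to geometric convergence. We keep $G$ itself, because it vanishes near zero. This is what gives a finite count.

**Proposition 2.** *Consider HTP with $\eta<1/M$, and assume (A1) and (A2). If $t\ge1$ and $S^{t+1}\ne S^t$, then*
$$\Delta_t-\Delta_{t+1}\ge\frac{1-\eta^2M^2}{2M}\,h_t^2.$$

## 3. Support Recovery

### 3.1. The Main Theorem

**Theorem 3.** *Consider HTP with $k\ge s$ and $0<\eta<1/M$. Assume (A1), (A2) and $\bar x_{\min}>2g/m$. Let*
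$$T=2+\left\lfloor\frac{4\kappa s}{1-\eta^2M^2}\right\rfloor.$$
*Then either HTP terminates within $T$ iterations, or every iterate $x^t$ with $t\ge T$ satisfies*
$$F(x^t)\le F(\bar x),\qquad\|x^t-\bar x\|\le 2g/m,\qquad S\subseteq\operatorname{supp}(x^t).$$

For $\eta\le1/(2M)$ we have $T\le2+16\kappa s/3$. Thus the count is linear in $s$ and has no factor $\log\kappa$, and the signal condition has no factor $\sqrt\kappa$. Example 6 shows that the termination alternative cannot be dropped.

**Corollary 4.** *Assume (A1), (A2) and (1), with $k\ge s$ and $0<\eta<1/M$. Then HTP terminates or recovers the support within $t_{\max}$ iterations.*

### 3.2. From Linear Convergence to Support Recovery

Theorem 20 of Shen and Li (2017a) takes a convergence estimate as its hypothesis. It too can be proved without blocks, and without using the steps of the algorithm.

**Theorem 5.** *Let $x^t$ be any vectors supported on sets $S^t$, $t\ge0$. Suppose that for all $n,j\ge0$,*
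$$e_{n+j}\le\alpha\beta^je_n+\phi,\qquad e_n\le\gamma u_n+\psi,\tag{3}$$
*where $\alpha,\gamma>0$, $\phi,\psi\ge0$ and $0<\beta<1$. Assume $\alpha\psi+\phi\le\lambda\bar x_{\min}$ for some $\lambda\in(0,1)$. Let $r$ be the least nonnegative integer with $\sqrt2\,\alpha\gamma\beta^r\le1-\lambda$. Then $S\subseteq S^t$ for some $t\le rs$. Unless $r=0$, we have*
$$rs\le\left(\frac{\log2}{2\log(1/\beta)}+\frac{\log(\alpha\gamma/(1-\lambda))}{\log(1/\beta)}+1\right)s.$$

This differs from the printed Theorem 20 in three ways.

1. Our count is smaller by $s$.
2. They display the first inequality in (3) only for $n=0$. The proof of their Lemma 19 applies it from an arbitrary iterate $x^n$, so we state it in that form.
3. Their signal condition is $\theta\le\sqrt2\lambda\bar x_{\min}$, where $\theta=\alpha\psi+\phi+\frac1m\max_{|\Omega|\le2}\|\nabla_\Omega F(\bar x)\|$. The factor $\sqrt2$ is inverted in the proof of their Lemma 19, whose argument supports $\theta\le\lambda\bar x_{\min}/\sqrt2$.

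Our signal condition is weaker than this corrected one. We do not prove Theorem 20 under its printed condition, because that statement is false. In fact, the threshold $\bar x_{\min}$ cannot be multiplied by any constant larger than one.

**Example 6.** Let $d=2$, $k=s=1$, $\bar x=(1,0)$, $x^0=0$ and $S^0=\emptyset$. For $L>4$, take
$$F(x)=\tfrac12(x-\bar x)^\top\begin{pmatrix}1&2\\2&L\end{pmatrix}(x-\bar x).$$
Then $g=0$ and $M\ge L$. Since $b^1=\eta(1,2)$, we get $x^1=(0,2/L)$ and $b^2=(\eta(1-4/L),\,2/L)$. For every $\eta<1/M$, HTP therefore stays at $x^1$ and never recovers the support. Yet (3) holds with $\alpha=1$, $\gamma=\phi=\sqrt{1+4/L^2}$, any $\beta\in(0,1)$ and any $\psi>0$. The resulting $\theta=\psi+\phi$ can be arbitrarily close to $\bar x_{\min}=1$.

The guarantees for HTP that were derived from Theorem 20 remain valid, by Corollary 4 and the next theorem.

### 3.3. Inexact Solutions

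Suppose now that (HTP3) returns a vector supported on $S^{t+1}$ whose objective value is within $\epsilon$ of the minimum. We run this version without a stopping rule. Put $\xi=\sqrt{2M\epsilon}$ and $c_0=\eta(1-\eta M)$.

**Theorem 7.** *Consider inexact HTP with $k\ge s$ and $0<\eta<1/M$. Assume (A1) and (A2).*

*(i) Suppose that $k\ge s/(\eta m)^2$ and $m\bar x_{\min}>2g+\xi+\frac2\lambda\sqrt{\epsilon/c_0}$ for some $\lambda\in(0,1]$. Then the support is recovered within $2+\dfrac{2s}{mc_0(1-5\lambda/8)}$ iterations.*

*(ii) Suppose that $F$ is twice continuously differentiable and that (A1) and (A2) hold at sparsity level $2k+s$. If $\kappa(1-\eta m)\le1/4$ and $m\bar x_{\min}\ge5g+\xi$, then the support is recovered within $s+1$ iterations.*

These two cases cover the regimes of Propositions 5 and 4 of Shen and Li (2017a), respectively. Section C.5 compares the constants.

## 4. Conclusion

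Under RSC, RSS and a lower bound on the signal strength, the iterations of HTP before termination or support recovery can be counted directly from the objective values. For exact HTP with $\eta\le1/(2M)$, each nonzero entry of the signal accounts for $O(\kappa)$ iterations. There is no need to track the order in which the entries are found.

## A. Technical Lemmas

The first lemma is the core of the paper.

**Lemma 8.** *Let $c>0$. Let $h_1,\dots,h_n\ge0$ and $\Delta_1,\dots,\Delta_{n+1}$ be any real numbers such that $\Delta_{n+1}>0$ and*
$$\Delta_t\le G(h_t),\qquad\Delta_t-\Delta_{t+1}\ge ch_t^2\qquad(1\le t\le n).$$
*Then $n\le2s/(mc)$.*

*Proof.* The numbers $\Delta_t$ are nonincreasing and positive. Since $G(0)=0$, every $h_t$ is positive. We claim that for all $\tau>0$,
$$\sum_{t:\,h_t\le\tau}ch_t^2\le G(\tau).\tag{4}$$
This is clear if the sum is empty. Otherwise, let $j$ be its first index. The sum is then at most $\Delta_j-\Delta_{n+1}\le G(h_j)\le G(\tau)$.

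Multiply (4) by $2\tau^{-3}$ and integrate over $\tau>0$. For $z>0$,
$$\int_z^\infty\frac{2\,d\tau}{\tau^3}=\frac1{z^2},\qquad\int_z^\infty\frac{2(\tau-z)}{\tau^3}\,d\tau=\frac1z.$$
Hence each $t$ contributes $c$ to the left side, and each $i\in S$ contributes $|\bar x_i|\cdot2/(m|\bar x_i|)=2/m$ to the right side. This gives $cn\le2s/m$. ∎

The next lemma is needed only for Theorems 5 and 7(ii).

**Lemma 9.** *A sequence of nonzero subset sums of $s$ positive numbers, each at most half the preceding one, has at most $s$ terms.*

*Proof.* Order the numbers as $z_1\le\dots\le z_s$, and put $Z_j=z_1+\dots+z_j$, with $Z_0=0$. Given a nonzero subset sum $y$, choose $j$ with $Z_{j-1}<y\le Z_j$. The subset must contain an index at least $j$, so $y\ge z_j$ and $2y>Z_{j-1}+z_j=Z_j$. Thus $y$ lies in one of the $s$ intervals $(Z_j/2,Z_j]$. Each interval contains at most one term of the sequence. ∎

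## B. Proofs for Section 2

Write $x=x^t$, $w=\nabla F(x^t)$ and $b=b^{t+1}$. By (HTP3), $w$ vanishes on $S^t$ and $x$ vanishes outside $S^t$.

### B.1. Proof for Prop. 1

The lower bound follows from (A1) at $\bar x$, since $x-\bar x$ is $(k+s)$-sparse. For the upper bound, (A1) at $x$ gives
$$\Delta_t\le\langle w,x-\bar x\rangle-\frac m2\|x-\bar x\|^2\le\sum_{i\in S\setminus S^t}\Big(h_t|\bar x_i|-\frac m2|\bar x_i|^2\Big)\le G(h_t).\qquad∎$$

### B.2. Proof for Prop. 2

Let $A=S^{t+1}\setminus S^t$ and $D=S^t\setminus S^{t+1}$, so that $|A|=|D|\ge1$. Outside $S^t$ we have $b=-\eta w$. Every entry of $b$ on $A$ is at least as large in magnitude as every entry outside $S^{t+1}$. Therefore
$$\|w_A\|\ge h_t,\qquad\|b_D\|\le\eta\|w_A\|.\tag{5}$$
The vector $y=x-x_D-w_A/M$ is supported on $S^{t+1}$, so $F(x^{t+1})\le F(y)$. Using (A2), $w_D=0$ and $x_D=b_D$, we obtain
$$F(y)-F(x)\le-\frac{\|w_A\|^2}{2M}+\frac M2\|b_D\|^2\le-\frac{1-\eta^2M^2}{2M}\,h_t^2.\qquad∎$$

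## C. Proofs for Section 3

### C.1. Proof for Theorem 3

Suppose that HTP does not terminate within $T$ iterations. If $\Delta_T>0$, Propositions 1 and 2 allow us to apply Lemma 8 with $n=T-1$ and $c=(1-\eta^2M^2)/(2M)$. This gives $T-1\le4\kappa s/(1-\eta^2M^2)$, contrary to the definition of $T$.

Hence $\Delta_T\le0$. The objective never increases after the first iteration, so $\Delta_t\le0$ for all $t\ge T$. Proposition 1 then gives $e_t\le2g/m<\bar x_{\min}$, and no entry of $x^t$ on $S$ can vanish. ∎

### C.2. Proof for Corollary 4

Condition (1) implies $g\le\lambda m\bar x_{\min}/2$, so Theorem 3 applies. Put $q=2m\eta(1-\eta M)\le1/2$ and $\delta=1-\mu=q/(1+s)\le1/4$. The constant $c$ of Section C.1 satisfies $2mc\ge q$, and thus $T\le2+4s/q$.

**Case I: $s\ge2$.** We have $\log(1/\mu)\le\delta+\frac{\delta^2}{2(1-\delta)}\le\delta(1+2\delta/3)$, so $1/\log(1/\mu)\ge1/\delta-2/3$. Since $4/3<\log4<3/2$,
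$$t_{\max}\ge\frac{s(1+s)\log4}{q}+\Big(2-\frac23\log4\Big)s\ge\frac{4s}q+2\ge T.$$

**Case II: $s=1$.** Write $a=\bar x_{\min}$. Suppose that HTP has neither terminated nor recovered the support by iteration $t\ge1$. Proposition 1 and (A2) give
$$\Delta_t\ge\frac{1-\lambda}2ma^2,\qquad\Delta_1\le F(0)-F(\bar x)\le\frac{\kappa+\lambda}2ma^2.$$
Since $G(h)\le h^2/(2m)$, Propositions 1 and 2 give $\Delta_t\le(1-q)^{t-1}\Delta_1\le\mu^{t-1}\Delta_1$. Hence
$$\mu^{-(t-1)}\le\frac{\kappa+\lambda}{1-\lambda}\le\frac{4\kappa^3}{(1-\lambda)^2},$$
that is, $t+1\le t_{\max}$. ∎

### C.3. Proof for Theorem 5

If $u_{n+r}>0$, then $u_{n+r}\ge\bar x_{\min}$, and (3) gives
$$u_{n+r}\le e_{n+r}\le\alpha\gamma\beta^ru_n+\alpha\psi+\phi\le\frac{1-\lambda}{\sqrt2}\,u_n+\lambda u_{n+r}.$$
Thus $u_{n+r}^2\le u_n^2/2$. Each $u_t^2$ is a subset sum of the $s$ numbers $\bar x_i^2$, $i\in S$. By Lemma 9, one of $u_0,u_r,\dots,u_{sr}$ is zero. The displayed bound on $rs$ follows from the minimality of $r$. ∎

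### C.4. Proof for Theorem 7

Fix $t\ge1$ with $P=S\setminus S^t\ne\emptyset$, and define $x,w,b,A,D$ as in Appendix B. We drop the subscripts of $e_t,u_t,h_t$ and put $v=\|(x-\bar x)_{S^t}\|$, so that $e^2=u^2+v^2$. By (A2), replacing $x$ with $x-w_{S^t}/M$ lowers $F$ by at least $\|w_{S^t}\|^2/(2M)$. Hence $\|w_{S^t}\|\le\xi$.

**Part (i).** We verify the hypotheses of Lemma 8. Let $\sigma=\frac2\lambda\sqrt{\epsilon/c_0}$. Since $c_0\le1/(4M)$, we have $\sigma\ge\sqrt8\,\xi/\lambda$. Adding (A1) at $x$ and at $\bar x$ gives
$$me^2\le\langle w-\nabla F(\bar x),x-\bar x\rangle\le|\langle w_P,\bar x_P\rangle|+\xi v+ge.\tag{6}$$

*The support changes.* Suppose that $S^{t+1}=S^t$. We have
$$\frac{|P|}{|S^t\setminus S|}=\frac{|P|}{k-s+|P|}\le\frac sk\le(\eta m)^2,$$
so (HTP2) gives $\|w_P\|\le m\|b_{S^t\setminus S}\|\le m(v+\eta\xi)\le mv+\xi$. Then (6) yields
$$me^2\le muv+\xi(u+v)+ge\le\frac m2e^2+(\sqrt2\,\xi+g)e.$$
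Thus $m\bar x_{\min}\le2g+\sigma$, a contradiction. In particular, (5) holds.

*The objective decreases.* We have $|\langle w_P,\bar x_P\rangle|\le he^2/\bar x_{\min}$ and $v\le e\le e^2/\bar x_{\min}$. So (6) gives $h\ge m\bar x_{\min}-\xi-g>\sigma$. It follows that $\xi\le\lambda h/\sqrt8$ and $\epsilon\le\lambda^2c_0h^2/4$.

Apply (A2) to $y=x-x_D-\eta w_A$, and substitute $x_D=b_D+\eta w_D$. By (5),
$$\begin{aligned}F(y)-F(x)&\le\frac M2\|b_D\|^2-(1-\eta M)\langle b_D,w_D\rangle-\eta\Big(1-\frac{\eta M}2\Big)\|w_{A\cup D}\|^2\\&\le-c_0\|w_A\|\big(\|w_A\|-\xi\big)\le-c_0h(h-\xi).\end{aligned}$$
Since $F(x^{t+1})\le F(y)+\epsilon$ and $1/\sqrt8+1/4<5/8$, we get $\Delta_t-\Delta_{t+1}\ge c_0(1-5\lambda/8)h^2$.

*The shifted gap is positive and at most $G(h)$.* In Section B.1, the coordinates in $S^t$ now add at most $\xi v-mv^2/2\le\xi^2/(2m)$ to the upper bound. The lower bound is unchanged, and $me>2g+\xi$. Hence
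$$0<\Delta_t-\frac{\xi^2}{2m}\le G(h).$$

If none of $S^1,\dots,S^{n+1}$ contains $S$, Lemma 8 therefore applies to these shifted gaps with $c=c_0(1-5\lambda/8)$. This proves (i).

**Part (ii).** We combine Lemma 9 with the usual contraction argument (Foucart, 2011; Shen and Li, 2017a). On $\Omega=S\cup S^t\cup S^{t+1}$, the principal submatrix of every Hessian has its eigenvalues in $[m,M]$. Integrating the Hessian along the segment from $\bar x$ to $x$ gives
$$\big\|\big(x-\bar x-\tau(w-\nabla F(\bar x))\big)_\Omega\big\|\le(1-\tau m)e\qquad(0<\tau\le1/M).\tag{7}$$
Taking $\tau=1/M$ and restricting to $S^t$ gives $v\le(1-1/\kappa)e+(\xi+g)/M$. Since $e\le u+v$, we obtain $e\le\kappa u+(\xi+g)/m$.

Let $J=S\setminus S^{t+1}$ and $J'=S^{t+1}\setminus S$. As $|J|\le|J'|$, (HTP2) gives $\|b_J\|\le\|b_{J'}\|$. Using (7) with $\tau=\eta$,
$$u_{t+1}\le\|(b-\bar x)_J\|+\|(b-\bar x)_{J'}\|\le\sqrt2\big((1-\eta m)e+\eta g\big)\le\frac{\sqrt2}4\Big(u+\frac{5g+\xi}m\Big)\le\frac u{\sqrt2}.$$
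By Lemma 9, one of $u_1,\dots,u_{s+1}$ is zero. ∎

### C.5. Comparison of the Inexact Bounds

We substitute the inexact convergence estimates of Shen and Li (2017a) into their printed Theorem 20. As in (1), we bound each restricted gradient norm by $g$.

Their Proposition 5 requires $k\ge2s+8s/(\eta m)^2$ and leads to the condition
$$\lambda m\bar x_{\min}\ge(\sqrt\kappa+2\sqrt2)g+\sqrt\kappa\,\xi+2\sqrt{\epsilon/c_0}.$$
These imply the hypotheses of Theorem 7(i). Their count is (2) with $\mu=1-\delta$, where $\delta=mc_0/2\le1/8$. Ours is $2+s/(\delta(1-5\lambda/8))$. It is no larger, because $\log(1/\mu)\le8\delta/7$ and
$$\frac1{1-5\lambda/8}\le1+\frac{5\lambda}3\le\frac78(\log4+2\lambda)\le\frac78\log\frac{4\kappa^3}{(1-\lambda)^2}.$$

Their Proposition 4 takes $\kappa(1-\eta m)<1/4$. It leads to a count of at least $2s$, under a condition that implies $\sqrt2\,m\bar x_{\min}\ge8g+3\xi$. Theorem 7(ii) covers this case.
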